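\documentclass[journal,12pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bt}{\mathbf t}
\newcommand{\A}{\bar{\mathcal A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf 1}

\title{Short Proofs for a Strategy-Proof and Non-monetary
Admission Control Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Jaramillo and Ying designed a mechanism by which an access point of
limited capacity admits $n\ge2$ users with private rate requirements,
without using money. We give a short, self-contained proof that their
mechanism (i) is strategy-proof and respects the capacity, (ii) serves all
winners at one rate, and (iii) admits at least half of the optimal number
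of users, rounded down, with probability at least $1-dK$ when the
requirements have joint density at most $K$ and the dropping parameters
are at most $d$. The original bound was $1-dnK$. The proof rests on one
observation about deleting an entry from a sorted list. A second
observation, about step utilities, yields their two structure theorems for
truthful and individually rational mechanisms. One of these theorems needs
a convention at the lowest possible bid, as we show by example.
\end{abstract}

\begin{IEEEkeywords}
Admission control, strategy-proofness, mechanisms without money,
uniform-price auctions.
\end{IEEEkeywords}

\section{Introduction}
A public access point must often choose whom to serve without knowing what
its users need and without being able to charge them. Each user has a
private minimum rate, the total rate is limited, and the aim is to serve
many users. Kang, Jaramillo and Ying~\cite{kjy} treated this problem as an
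auction. They began with a uniform-price rule $\A$, which can be
manipulated when bids are tied, and lowered its thresholds slightly to
obtain a truthful mechanism $\A^*$. Their main result, spread over
\cite[Theorems 1 and 4, Lemmas 4 and 5]{kjy}, says that $\A^*$ is feasible
and single-priced, and that under a bounded density it admits half of the
optimal number of users, rounded down, with high probability. Their other
two theorems describe truthful mechanisms in general.

The closest related work is that of Singer~\cite{singer} on procurement
under a budget. With costs read as rates, his mechanism for symmetric
valuations also offers all winners a common threshold and is within a
factor two of the optimum \cite[Section III]{singer}. It is not truthful
in the present model, where a user served at exactly her requirement may
strictly prefer admission. If two users both need $0.6$, the one who loses
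the tie can bid $0.5$ and receive $0.6$. We are not aware of a proof of
the results on $\A^*$ other than that in \cite{kjy}. Our tools are
classical. That all winners of a uniform-price auction face the first
losing bid goes back to Vickrey~\cite{vickrey}. The description of
truthful auctions by offers independent of one's own bid appears in
\cite{myerson,ghksw}. Step utilities are the standard test for stochastic
dominance \cite{hr,gibbard}, and \cite{kjy} already uses a step at the
user's own requirement. None of these results is assumed below.

This note makes three contributions.
\begin{enumerate}[i.]
\item We derive a closed form for $\A^*$ from a single comparison of ranks
  (Lemma~\ref{rank}). This replaces the case analysis behind the
  single-price property, which is the longest step in the original
  treatment of $\A^*$.
\item The same comparison removes the factor $n$ from the failure
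  probability under a bounded joint density (Theorem~\ref{main}). The
  mechanism and its parameters are unchanged.
\item We deduce both structure theorems from one identity
  (Lemma~\ref{tail}). We also state two hypotheses that these theorems
  need but that \cite{kjy} mentions only inside a proof: individual
  rationality in Theorem~\ref{hwb}, and a convention at the lowest bid in
  Theorem~\ref{imp}.
\end{enumerate}
The counting in Theorem~\ref{half} and the easy direction of
Theorem~\ref{hwb} are essentially as in \cite{kjy}, and are included for
completeness.

Section~\ref{model} fixes the model. Section~\ref{analysis} treats $\A$
and the structure theorems, Section~\ref{mech} treats $\A^*$, and
Section~\ref{concl} concludes. All proofs are in the Appendix. Our four
theorems carry the same numbers as their counterparts in \cite{kjy}.

\section{Model}
\label{model}
There are $n\ge2$ users and the capacity is $1$. User $i$ has a private
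requirement $q_i\in T_i=[a_i,b_i]\subset[0,1]$ and submits a bid
$t_i\in T_i$. We write $\bt$ for the bid vector and $\bt_{-i}$ for the
bids of the users other than $i$.

A \emph{mechanism} assigns to each $\bt$ a probability distribution over
winning sets, and to each winning set a rate for each of its members. The
probability constraint P of \cite{kjy} is thus part of the definition. Let
$X_i(\bt)$ be the rate of user $i$, with $X_i(\bt)=-\infty$ if she is
rejected. This random variable takes finitely many values. A
\emph{utility} is any function $u(q,x)\ge0$ that vanishes for $x<q$ and is
non-decreasing in $x$ for $x\ge q$.

\begin{definition}[Feasibility]
A mechanism is \emph{feasible} if it has the following properties.
\begin{enumerate}[i.]
\item Capacity constraint (CC): the winners' rates are always non-negative
  and sum to at most $1$.
\item Individual rationality (IR): every winner receives at least her bid.
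\item Incentive compatibility (IC): for every utility $u$, every $i$ and
  $\bt_{-i}$, and all $q,s\in T_i$,
  \[
    \mathbb E\,u\bigl(q,X_i(q,\bt_{-i})\bigr)\ge
    \mathbb E\,u\bigl(q,X_i(s,\bt_{-i})\bigr).
  \]
\end{enumerate}
\end{definition}

\begin{definition}[Further properties]
A mechanism is \emph{deterministic} if $\bt$ determines the winning set.
It is \emph{weakly deterministic} if a user whose bid differs from all
other bids is admitted with probability $0$ or $1$. It is \emph{anonymous}
if permuting the bids permutes the outcome in the same way, and
\emph{single-priced} if all winners receive the same rate.
\end{definition}

Let $\OPT(\bt)$ be the largest size of a set of users whose bids sum to at
most $1$. No mechanism with CC and IR admits more users than this.

Both structure theorems will follow from the next identity.

\begin{lemma}[Tail identity]
\label{tail}
Assume IR and IC. Fix $i$ and $\bt_{-i}$, and write $a=a_i$ and
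$X_s=X_i(s,\bt_{-i})$. Then
\begin{equation}
\label{eq:tail}
  \Pr(X_s\ge y)=\Pr(X_a\ge y)\qquad\text{for all }s\in T_i,\ y\ge s.
\end{equation}
In particular, the bid $s$ is admitted with probability $\Pr(X_a\ge s)$.
\end{lemma}

See Appendix~\ref{pf:tail}. The point is that users who care only about
reaching the rate $y$ have the same preferences, whether their requirement
is $a$ or $s$.

\section{Analysis of the Problem}
\label{analysis}

\subsection{The Uniform-Price Mechanism $\A$}
We define $\A$ and $\A^*$ on all of $[0,1]^n$, since restricting the bids
to $\prod_iT_i$ preserves every property we prove for them. Let $\sigma_j$
denote the $j$th smallest entry of a list, with $\sigma_{n+1}(\bt)=1$. Put
\[
  m=\max\{1\le j\le n-1: j\,\sigma_{j+1}(\bt)\le1\},\qquad
  \bar x=\sigma_{m+1}(\bt).
\]
The inequality in braces holds for $j=1$ and fails for $j=n$. Hence $m$ is
well defined and
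\begin{equation}
\label{eq:m}
  m\,\bar x\le1<(m+1)\,\sigma_{m+2}(\bt).
\end{equation}
The mechanism $\A$ admits the $m$ lowest bidders at rate $\bar x$,
breaking ties at random.

\begin{theorem}[Scalability]
\label{half}
For every $\bt$, the mechanism $\A$ admits
$m\ge\lfloor\OPT(\bt)/2\rfloor$ users.
\end{theorem}

Appendix~\ref{pf:half} reads this off from \eqref{eq:m}. The same counting
occurs in \cite[Theorem 3.2]{singer}.

\subsection{Impossibility of Random Tie-Breaking}
Random tie-breaking is what makes $\A$ manipulable, and the difficulty is
a general one.

\begin{theorem}[Impossibility]
\label{imp}
In a weakly deterministic mechanism with IR and IC, every user with
$t_i>a_i$ is admitted with probability $0$ or $1$. Consequently, among
mechanisms with IR and IC that always admit a user $i$ who bids $a_i$,
weak determinism is equivalent to determinism. If such a deterministic
mechanism is anonymous, it admits all or none of any group of equal
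bidders.
\end{theorem}

The proof, in Appendix~\ref{pf:imp}, uses only that $\Pr(X_a\ge s)$ is a
left-continuous step function of $s$.

The convention that the lowest bid, taken to be $0$, always wins is
adopted in \cite{kjy} during the proof of Theorem~3. It is absent from the
statement of Theorem~2 there, and that statement is false without some
such condition.

\begin{example}
Let $n=2$ and $T_1=T_2=[0,1]$. If both users bid $0$, admit one of them at
rate $0$ by a fair coin. Otherwise admit nobody. A false bid always yields
utility $0$, so the mechanism is feasible. It is anonymous and weakly
deterministic, but not deterministic.
\end{example}

\subsection{Highest Winning Bids}
\begin{definition}[Highest winning bid mechanism]
A deterministic mechanism is a \emph{highest winning bid mechanism} if for
each $i$ and $\bt_{-i}$ there is an \emph{offer}
$z\in\mathbb R\cup\{-\infty\}$ such that user $i$ is admitted at rate $z$
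when $t_i\le z$ and is rejected otherwise.
\end{definition}

\begin{theorem}[Highest winning bid]
\label{hwb}
A deterministic mechanism satisfies IR and IC if and only if it is a
highest winning bid mechanism.
\end{theorem}

As Appendix~\ref{pf:hwb} shows, the offer is the outcome of the lowest
bid. It therefore lies in $[0,1]$ when CC holds and the lowest bid always
wins. The hypothesis IR, which the proof in \cite{kjy} also uses, cannot
be dropped: admitting everyone at rate $0$ satisfies IC.

The thresholds from which $\A^*$ is built are
\[
  k_i=\max\{1\le j\le n-1:j\,\sigma_j(\bt_{-i})\le1\},\qquad
  z_i=\sigma_{k_i}(\bt_{-i}).
\]
They depend only on $\bt_{-i}$, and are written $m_1(\bt_{-i})$ and
$\bar z(\bt_{-i})$ in \cite{kjy}. The following lemma is the key to the
main result. It holds for all bid vectors, including those with ties.

\begin{lemma}[Rank comparison]
\label{rank}
We have $t_i\le z_i$ if and only if $t_i\le\sigma_m(\bt)$. In that case
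$k_i=m$ and $z_i=\bar x$.
\end{lemma}

The reason, detailed in Appendix~\ref{pf:rank}, is that deleting $t_i$
moves every later entry of the sorted list down by one place.

\section{The Mechanism of Kang, Jaramillo and Ying}
\label{mech}

\subsection{Dropping the Thresholds}
Fix parameters $d_1,\dots,d_{n-1}\in(0,1)$ and let $d=\max_jd_j$. For
$y\in[0,1]$ put
\[
  g_k(y)=y-d_k\max\Bigl\{0,\;y-\frac1{k+1}\Bigr\}.
\]
Thus $0\le g_k(y)\le y$, and $g_k(y)<y$ exactly when $y>1/(k+1)$. The
mechanism $\A^*$ of \cite[Eq.~(9)]{kjy} is the highest winning bid
mechanism with offers
\[
  z_i^*=g_{k_i}(z_i)\in[0,1].
\]

\subsection{Closed Form and Feasibility}
Although it is defined by $n$ separate offers, $\A^*$ has a simple
description.

\begin{lemma}[Closed form]
\label{closed}
Let $x^*=g_m(\bar x)$. The mechanism $\A^*$ admits exactly the users with
\[
  t_i\le\min\{\sigma_m(\bt),\,x^*\}
\]
and serves each at rate $x^*$. It is deterministic, anonymous,
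single-priced and feasible.
\end{lemma}

See Appendix~\ref{pf:closed}. Either the rate is dropped and at most $m$
users win, or it is small enough for $m+1$ users.

\begin{example}
For $\bt=(0.2,0.3,0.3,0.9)$ we have $m=2$ and $x^*=\bar x=0.3$, so three
users win. For $\bt=(0.2,0.45,0.45,0.9)$ we have $m=2$ and
$1/3<x^*<\bar x=0.45$, so only the first user wins.
\end{example}

\subsection{Performance}
We can now state the main result.

\begin{theorem}[Main theorem]
\label{main}
For all $n\ge2$ and $d_1,\dots,d_{n-1}\in(0,1)$, the mechanism $\A^*$ is
feasible, deterministic, anonymous and single-priced. If $\bt$ has a joint
density bounded by $K$, then
\[
  \Pr\bigl(\A^*\text{ and }\A\text{ have different winning sets}\bigr)
  \le dK.
\]
In particular, $\A^*$ then admits at least $\lfloor\OPT(\bt)/2\rfloor$
users with probability at least $1-dK$.
\end{theorem}

The proof is in Appendix~\ref{pf:main}. Dropping removes at most a
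fraction $d/(m+1)$ of a winner's threshold, and $\A$ has only $m$ winners.

The event in Theorem~\ref{main} is the one whose probability is bounded by
$dnK$ in the proof of \cite[Theorem 4]{kjy}. It concerns the winning sets
only, since $x^*\ne\bar x$ whenever $\bar x>1/(m+1)$. The linear
dependence on $d$ cannot be improved: for two independent uniform bids the
probability equals $2\int_{1/2}^1d\cdot(y-\frac12)\,\mathrm dy=d/4$.

\section{Conclusion}
\label{concl}
The guarantee for $\A^*$ comes from the fact that all its winners compute
the same index and the same threshold. This gives the single price at
once, reduces the capacity constraint to \eqref{eq:m}, and yields the
failure bound $dK$ under a joint density bounded by $K$. The two structure
theorems, with the hypotheses stated above, come from comparing each bid
with the lowest one.

\section{Appendix}

\subsection{Proof of Lemma~\ref{tail}}
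\label{pf:tail}
\begin{IEEEproof}
The utility $u(q,x)=\ind\{x\ge\max(q,y)\}$ equals $\ind\{x\ge y\}$ for
both $q=a$ and $q=s$. By IC, neither of these two types gains by bidding
as the other, and the two inequalities give \eqref{eq:tail}. By IR, the
bid $s$ is admitted exactly when $X_s\ge s$, so the last claim is the case
$y=s$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{half}}
\label{pf:half}
\begin{IEEEproof}
Among any $2m+2$ users, at least $m+1$ bid $\sigma_{m+2}(\bt)$ or more. By
\eqref{eq:m} their bids sum to more than $1$. Hence $\OPT(\bt)\le2m+1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{imp}}
\label{pf:imp}
\begin{IEEEproof}
Let $t_i>a=a_i$. Choose $s\in(a,t_i)$ such that $[s,t_i)$ contains no
other user's bid and none of the finitely many values of $X_a$. Then
$\Pr(X_a\ge t_i)=\Pr(X_a\ge s)$. By Lemma~\ref{tail}, the bids $t_i$ and
$s$ are admitted with the same probability, which is $0$ or $1$ by weak
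determinism.

If the lowest bids always win, every admission probability is therefore
$0$ or $1$, and this determines the winning set. Conversely, determinism
implies weak determinism by definition. Under anonymity, equal bidders
have equal admission probabilities, so all or none of them win.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{hwb}}
\label{pf:hwb}
\begin{IEEEproof}
A highest winning bid mechanism satisfies IR by definition. A user with
requirement $q$ and offer $z$ obtains $u(q,z)$ or $0$ from any bid. The
truthful bid obtains $u(q,z)\ge0$, because $u(q,z)=0$ when $q>z$. This is
IC.

Conversely, assume determinism, IR and IC, and put $z=X_a$. By
Lemma~\ref{tail}, the bid $s$ wins exactly when $s\le z$. In that case
$X_s$ and $z$ are both at least $s$. Taking $y=z$ and $y=X_s$ in
\eqref{eq:tail} gives $X_s=z$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{rank}}
\label{pf:rank}
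\begin{IEEEproof}
Sort the bids with $t_i$ placed first among its equals, and let $r$ be its
position. Exactly $r-1$ bids are smaller than $t_i$, so
\[
  t_i\le z_i\iff r\le k_i,\qquad t_i\le\sigma_m(\bt)\iff r\le m.
\]
Deleting $t_i$ gives $\sigma_j(\bt_{-i})=\sigma_{j+1}(\bt)$ for
$r\le j\le n-1$. The inequalities defining $k_i$ and $m$ are thus
identical for $j\ge r$. If either maximum is at least $r$, the two maxima
are therefore equal, and $z_i=\sigma_{m+1}(\bt)=\bar x$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{closed}}
\label{pf:closed}
\begin{IEEEproof}
By Lemma~\ref{rank}, a user with $t_i>\sigma_m(\bt)$ has
$t_i>z_i\ge z_i^*$ and loses, while every other user has the offer
$z_i^*=g_m(\bar x)=x^*$. This is the closed form, which is deterministic,
anonymous and single-priced. IR and IC hold by the easy direction of
Theorem~\ref{hwb}.

For CC, use \eqref{eq:m} and the fact that winners bid at most $x^*$. If
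$\bar x>1/(m+1)$, then $x^*<\sigma_{m+1}(\bt)\le1/m$, so at most $m$ users
win and each receives at most $1/m$. Otherwise
$x^*\le1/(m+1)<\sigma_{m+2}(\bt)$, so at most $m+1$ users win and each
receives at most $1/(m+1)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}}
\label{pf:main}
\begin{IEEEproof}
The first sentence is Lemma~\ref{closed}. Ties have measure zero, so we
ignore them. By Lemma~\ref{rank}, $\A$ then admits exactly the $m$ users
with $t_i\le z_i$, and $k_i=m$ for each of them. Hence the winning sets
differ only on the union of the sets
\[
  B_i=\{\bt\in[0,1]^n:z_i^*<t_i\le z_i\}.
\]
The inequality $k_iz_i\le1$ is equivalent to
$z_i-\frac1{k_i+1}\le\frac{z_i}{k_i+1}$, so
$z_i-z_i^*\le d\,z_i/(k_i+1)$. Since $k_i$, $z_i$ and $z_i^*$ do not
depend on $t_i$, Fubini's theorem gives
\[
  \operatorname{vol}(B_i)
  \le d\int_{[0,1]^{n-1}}\frac{z_i}{k_i+1}\,\mathrm d\bt_{-i}
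  =d\int_{[0,1]^n}\frac{\ind\{t_i\le z_i\}}{k_i+1}\,\mathrm d\bt.
\]
Summed over $i$, the last integrand equals $m/(m+1)<1$. Thus
$\bigcup_iB_i$ has volume at most $d$, and hence probability at most $dK$.
Outside this set $\A^*$ admits $m$ users, and Theorem~\ref{half} applies.
\end{IEEEproof}

\end{document}
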